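# Counting Model-Based Steps in Gradient Compensation: A Short Proof of a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Li and Han on the gradient compensation algorithm, which guarantees a number of model-based iterations during which successful line search yields sufficient decrease. The original proof compares both the accumulated gradient error and the current update direction with the initial direction. This requires two-sided bounds on the directions and a separation into two cases. We compare the error with the current direction directly, which reduces the proof to two chains of inequalities. The upper bound on the directions is no longer needed, and the resulting iteration count is at least as large as the original one. We also show that this count is optimal for the algorithm's switching test.

## 1 Introduction

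In policy optimization, the exact gradient of the cost is often expensive because it must be estimated from trajectories. An approximate model offers a cheap gradient, but that gradient is biased. The gradient compensation algorithm of Li and Han [1] measures the bias at one point and reuses the measurement until either line search or an error test fails.

The benefit of the algorithm depends on how long one measurement lasts. The main theorem of Li and Han [1, Theorem 2] bounds this duration from below. It assumes that each step multiplies the norm of the update direction by a factor between two constants $\kappa_{\min}$ and $\kappa_{\max}$.

In this paper, we prove a stronger statement by a simpler argument. The proof involves only $\kappa_{\min}$, has no cases, and uses no auxiliary results. It occupies Section 4.1. Sections 4.2 and 4.3 address the initialization of the error bound and the sharpness of the count.

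**Related work.** The only earlier proof known to us is the one in [1], which passes through Proposition 1 and Theorem 1 of that paper. Our step from the error test to sufficient decrease is a condensed form of the argument for those two results. Our contribution is the estimate showing that the test is passed.

The idea behind that estimate comes from event-triggered control. Tabuada [2] bounded the time between controller updates by following the ratio of the measurement error to the current state. We use the same normalization in discrete time, with the update direction in place of the state. Conditions that bound a gradient error by a multiple of the inexact gradient are also classical; see Carter [3].

Finally, the compensated gradient has the form of the SVRG estimator of Johnson and Zhang [4]. Chayti and Karimireddy [5] and Woodworth et al. [6] analyzed related methods that use a cheap proxy whose difference from the objective is smooth. Their results concern convergence rates, whereas ours concerns the switching rule of [1].

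## 2 Background: The gradient compensation algorithm

Consider minimizing $f=\hat f+r$ over $\mathbb R^n$, where the model $\hat f$ and the residual $r$ are differentiable. We need only one of the standing assumptions of [1].

**Assumption 1.** The gradient $\nabla r$ is Lipschitz continuous with constant $L_r$.

The model gradient compensated at a point $\tilde x$ is $\tilde g\triangleq\nabla\hat f+\nabla r(\tilde x)$. Its error is

$$\nabla f(x)-\tilde g(x)=\nabla r(x)-\nabla r(\tilde x). \tag{1}$$

In the *model-based regime*, the algorithm starts from a point $x_1$ and iterates

$$x_{j+1}=x_j-\eta_jg_j,\qquad g_j\triangleq\tilde g(x_j),\qquad 0<\eta_j\le\eta_{\max}. \tag{2}$$

Backtracking line search, with parameters $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, tries the step sizes $\eta_{\max},\beta\eta_{\max},\dots$ until it reaches a threshold $\eta_{\min}$. It *succeeds* at $x_j$ if it finds a step size with

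$$f(x_{j+1})\le f(x_j)-\alpha\eta_j\|g_j\|^2. \tag{3}$$

The algorithm also records $L_r$ times the length of the path traveled from $\tilde x$:

$$\bar e_j\triangleq L_r\|x_1-\tilde x\|+L_r\sum_{i=1}^{j-1}\eta_i\|g_i\|.$$

For a fixed $\gamma\in(0,1)$, it stays in the regime as long as line search succeeds and the iterate passes the test

$$\bar e_j\le\frac{1-\gamma}{\gamma}\|g_j\|. \tag{4}$$

The analysis in [1] takes $\bar e_1=0$, corresponding to $x_1=\tilde x$. We do the same in Section 4.1 and remove this convention in Section 4.2.

The *sufficient decrease condition* of [1] asks that $f(x_{j+1})<f(x_j)-t\|\nabla f(x_j)\|^2$ for some $t>0$. With $t$ unspecified, any strict decrease qualifies. The substance of the theorem of Li and Han is therefore what its proof establishes: the test (4) is passed, and successful line search gives

$$f(x_{j+1})\le f(x_j)-\alpha\gamma^2\eta_j\|\nabla f(x_j)\|^2. \tag{5}$$

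We prove both of these conclusions.

The hypothesis in [1] is that $\tilde g$ is a *bounded update direction*. This means that there are constants $\kappa_{\min}\in(0,1)$ and $\kappa_{\max}>\kappa_{\min}$ with

$$\kappa_{\min}\|\tilde g(x)\|\le\|\tilde g(x-\eta\tilde g(x))\|\le\kappa_{\max}\|\tilde g(x)\|$$

for all $x$ and all $\eta$ between $\eta_{\min}$ and $\eta_{\max}$. As in [1], the hypothesis is understood to cover every step size accepted in the model-based regime.

## 3 Proposed approach

The proof in [1] treats the two sides of (4) separately. It uses $\kappa_{\max}$ to bound $\bar e_j$ above by a multiple of $\|g_1\|$, and $\kappa_{\min}$ to bound $\|g_j\|$ below by a multiple of $\|g_1\|$. The two estimates describe incompatible trajectories: the directions are as large as possible in one and as small as possible in the other.

The test, however, depends only on the size of the earlier directions relative to the current one. A lower bound on each new direction, read backward in time, is an upper bound on all the earlier ones. One estimate therefore suffices.

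## 4 Main result

### 4.1 Progress in the model-based regime

The following theorem gives both conclusions under a one-sided hypothesis.

**Theorem 1.** *Let $x_1=\tilde x$, and suppose that every step taken satisfies $\|g_{i+1}\|\ge\kappa\|g_i\|$ for a constant $\kappa>0$. If $N$ satisfies*

$$L_r\eta_{\max}\sum_{k=1}^{N}\kappa^{-k}\le\frac{1-\gamma}{\gamma}, \tag{6}$$

*then every iterate $x_j$ with $j\le N+1$ passes the test (4), and the success of line search at $x_j$ implies (5).*

*Proof.* Since $\|g_{j-k}\|\le\kappa^{-k}\|g_j\|$ for $1\le k<j$, we have

$$L_r\sum_{i=1}^{j-1}\eta_i\|g_i\|\;\le\;L_r\eta_{\max}\sum_{k=1}^{j-1}\kappa^{-k}\|g_j\|\;\le\;\frac{1-\gamma}{\gamma}\|g_j\|, \tag{7}$$

which is (4). By (1), Assumption 1, and the triangle inequality,

$$\|\nabla f(x_j)\|\;\le\;\|g_j\|+L_r\|x_j-\tilde x\|\;\le\;\|g_j\|+\bar e_j\;\le\;\frac{\|g_j\|}{\gamma}. \tag{8}$$

Substituting $\|g_j\|\ge\gamma\|\nabla f(x_j)\|$ into (3) gives (5). ∎

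The theorem of Li and Han is a special case.

**Corollary 1** ([1, Theorem 2])**.** *Let $x_1=\tilde x$ and $g_1\ne0$, and let $\tilde g$ be a bounded update direction. Suppose that*

$$\log|\kappa_{\max}^N-1|+N\log\frac1{\kappa_{\min}}\le\log\frac{1-\gamma}{\gamma\eta_{\max}L_r}+\log|\kappa_{\max}-1|$$

*if $\kappa_{\max}\ne1$, or that*

$$\log N+N\log\frac1{\kappa_{\min}}\le\log\frac{1-\gamma}{\gamma\eta_{\max}L_r}$$

*if $\kappa_{\max}=1$. Then every iterate $x_j$ with $j\le N+1$ passes (4), and the success of line search at $x_j$ implies (5) and the sufficient decrease condition.*

*Proof.* After exponentiation, either hypothesis reads

$$L_r\eta_{\max}\,\kappa_{\min}^{-N}\sum_{i=0}^{N-1}\kappa_{\max}^{\,i}\le\frac{1-\gamma}{\gamma}. \tag{9}$$

Replacing $\kappa_{\max}$ by the smaller number $\kappa_{\min}$ gives (6) with $\kappa=\kappa_{\min}$, so Theorem 1 applies. The decrease in (3) is strict because $\|g_j\|\ge\kappa_{\min}^{j-1}\|g_1\|>0$. ∎

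The intermediate results of [1] come along with the proof. The chain (8) is valid at any iterate that passes (4), with no hypothesis involving $\kappa$, which gives [1, Theorem 1]. If $f$ also satisfies the PL-condition $\frac12\|\nabla f\|^2\ge\mu(f-f^\star)$, then (5) yields

$$f(x_{j+1})-f^\star\le(1-2\mu\alpha\gamma^2\eta_j)\,(f(x_j)-f^\star),$$

which is the geometric decrease in [1, Proposition 2].

### 4.2 Entering after a model-free step

When [1, Algorithm 3] returns to the model-based regime, it first takes one exact gradient step from the new compensation point $x_0\triangleq\tilde x$. Thus $x_1=x_0-\eta_0g_0$, where $g_0\triangleq\nabla f(x_0)$ and $0<\eta_0\le\eta_{\max}$, and $\bar e_1$ may be positive. The proof in [1] does not account for this term. The next proposition does, so that the sufficient decrease condition is established at every entry.

**Proposition 1.** *Assume the hypotheses of Theorem 1 except for $x_1=\tilde x$, and let $g_1\neq0$.*

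*(a) For $j\le N+1$, the success of line search at $x_j$ implies the sufficient decrease condition, and (5) holds with $\gamma$ replaced by $(1/\gamma+\bar e_1/\|g_j\|)^{-1}$.*

*(b) If the model-free step also satisfies $\|g_1\|\ge\kappa\|g_0\|$, then the conclusions of Theorem 1 hold with the original $\gamma$ for the $N$ model-based iterations $j=1,\dots,N$.*

*Proof.* (a) The estimate (7) and the first two inequalities in (8) do not use $x_1=\tilde x$. Together they give $\|\nabla f(x_j)\|\le\|g_j\|/\gamma+\bar e_1$. Substitute this into (3) and note that $g_j\ne0$.

(b) Since $\nabla f(x_0)=\tilde g(x_0)$, the model-free step has the form (2). Apply Theorem 1 to the sequence starting at $x_0$. ∎

The hypothesis in (b) is automatic for smooth models with short steps. If $\nabla\hat f$ is $\hat L$-Lipschitz and $\eta_{\max}\hat L<1$, then

$$\|\tilde g(x-\eta\tilde g(x))\|\ge(1-\eta\hat L)\|\tilde g(x)\|,$$

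so $\kappa=1-\eta_{\max}\hat L$ works for all $\eta\in(0,\eta_{\max}]$. This is the value of $\kappa_{\min}$ in [1, Examples 4 and 5].

In general, however, $\eta_0$ may fall below $\eta_{\min}$. The following example shows that (4) and (5) can then fail, so some loss in part (a) is unavoidable.

**Example 1.** Fix $\alpha$, $\gamma$, and $N$. For small $\epsilon>0$, set $s=1-\epsilon^2$ and

$$\hat f(x)=\frac{x^2}{2},\quad r(x)=x-\frac{\epsilon x^2}{2},\quad \eta_{\max}=4s,\quad\eta_{\min}=2s,\quad\beta=\frac12 .$$

Compensation at $0$ gives $\tilde g(x)=x+1$, which is a bounded update direction with $\kappa_{\min}=1/2$ and $\kappa_{\max}=3$. Since $L_r=\epsilon$, condition (9) holds for small $\epsilon$.

At $0$, a step size satisfies (3) exactly when $\eta\le2(1-\alpha)/(1-\epsilon)$. For small $\epsilon$, the model-based line search therefore rejects $4s$ and $2s$, and the model-free line search accepts $s$. The algorithm re-enters the model-based regime with

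$$x_1=-s,\qquad g_1=\epsilon^2,\qquad \bar e_1=\epsilon s,\qquad f'(x_1)=\epsilon^2+\epsilon s .$$

Hence (4) fails at $x_1$. A step of size $\eta_{\max}$ from $x_1$ would decrease $f$ by $4\epsilon^3+O(\epsilon^4)$. This meets (3), which requires a decrease of order $\epsilon^4$. It does not meet (5), which requires one of order $\epsilon^2$.

### 4.3 Number of model-based iterations

For $\kappa\in(0,1)$ and $L_r>0$, the sum in (6) equals $(\kappa^{-N}-1)/(1-\kappa)$. The largest admissible $N$ is therefore

$$N^\star=\left\lfloor\frac{1}{\log(1/\kappa)}\,\log\left(1+\frac{(1-\kappa)(1-\gamma)}{\gamma\eta_{\max}L_r}\right)\right\rfloor .$$

For instance, let $\kappa=\kappa_{\min}=0.99$ and $(1-\gamma)/(\gamma\eta_{\max}L_r)=100$. Then $N^\star=68$. The original condition (9) allows $N\le56$ when $\kappa_{\max}=1$ and $N\le6$ when $\kappa_{\max}=2$.

The next proposition shows that the test cannot be guaranteed for any longer.

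**Proposition 2.** *Let $\kappa\in(0,1)$ and $L_r,\eta_{\max}>0$. There is a one-dimensional problem satisfying Assumption 1 and the PL-condition for which the sequence (2), started at $x_1=\tilde x$, has the following properties. Line search always succeeds, $\|g_{j+1}\|=\kappa\|g_j\|$ for all $j$, and $x_{N+1}$ passes (4) if and only if (6) holds.*

*Proof.* Let $\lambda=(1-\kappa)/\eta_{\max}$ and $\phi(x)=\min\{1,\max\{0,1-x\}\}$. Choose

$$\hat f(x)=\frac\lambda2(x-1)^2,\qquad r'(x)=\lambda+L_r\phi(x),\qquad x_1=\tilde x=1 .$$

Then Assumption 1 holds, $\tilde g(x)=\lambda x$, and $f'(x)=\lambda x+L_r\phi(x)$.

The only zero of $f'$ is $x^\star=-L_r/\lambda$. The quotient $f'(x)/(x-x^\star)$ equals $\lambda$ for negative $x\neq x^\star$, is positive and continuous on $[0,\infty)$, and tends to $\lambda$ at infinity. It thus lies between positive constants $m$ and $M$. This gives the PL-condition:

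$$f(x)-f^\star\le \frac M2(x-x^\star)^2\le\frac{M}{2m^2}f'(x)^2 .$$

Since $f'(y)\ge\lambda y$, for $x>0$ we have

$$f(x)-f(\kappa x)\ge\frac\lambda2(1-\kappa^2)x^2=\frac{1+\kappa}{2}\,\eta_{\max}\,\tilde g(x)^2 .$$

Because $\alpha<1/2$, line search always accepts $\eta_{\max}$. Hence $x_j=\kappa^{j-1}$ and $g_j=\lambda\kappa^{j-1}$, and

$$\frac{\bar e_{N+1}}{|g_{N+1}|}=L_r\eta_{\max}\sum_{k=1}^N\kappa^{-k}.$$

The right-hand side is the left-hand side of (6), which proves the claim. ∎

In this construction, $\tilde g$ is a bounded update direction with constants $\kappa$ and $1-\lambda\eta_{\min}$. Any prescribed $\kappa_{\max}>\kappa$ is valid once $\eta_{\min}$ is close enough to $\eta_{\max}$. Thus no guarantee for (4) stated in terms of $L_r$, $\eta_{\max}$, $\gamma$, $\kappa_{\min}$, and $\kappa_{\max}$ can improve on $N^\star$.

## 5 Conclusion

We have proved the main theorem of Li and Han by measuring all earlier steps against the current update direction. This removes the upper bound on the directions and the case distinction that came with it. The resulting condition on $N$ is implied by the original one, and it gives the exact worst-case number of steps from the compensation point during which the switching test is passed.
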